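# An Axiomatic Framework for Approximate Propagation with Non-commuting Power Sums

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper extends the local computation theorem of Shenoy and Shafer [1988] to problems in which the order of eliminating variables matters. One of their axioms, consonance, allows variables to be eliminated in whatever order suits the hypertree. We keep their axioms for an innermost group of variables only, and we add one inequality that probabilities and belief functions both satisfy. The other variables have finite frames and are eliminated in $k$ successive levels, level $j$ by the power sum $(\sum f^{p_j})^{1/p_j}$ with $1\le p_j<\infty$. The assignment of variables to levels need bear no relation to the hypertree.

Suppose there are $n$ hyperedges, each with at most $d$ configurations. For any fixed $\gamma>2$, we show that each value of a marginal can be estimated to relative error $\varepsilon$, with probability at least 3/4, in

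$$d^{\,O(1+p_1+\cdots+p_k)}\,(n/\varepsilon)^{\gamma}$$

local steps. The exponent of $n/\varepsilon$ does not grow with the number of levels. For bounded $p_j$, the cost is therefore polynomial when $k$ is fixed and the frames are arbitrary, and also when $d$ is fixed and $k=O(\log n)$. We do not obtain a polynomial bound for larger $k$.

The usual response to a failure of consonance is to enlarge the hyperedges until they fit the prescribed order, which can take exponential space even on a chain. Approximation schemes polynomial in both $n$ and $d$ are known for certain problems with one outer sum; see Arenas et al. [1] and Bhattacharyya, Cormode, Fu and Meel [2026]. We know of no published scheme with such a guarantee for general nested power sums. We also show that exact evaluation is #P-hard, and that under the randomized gap exponential time hypothesis the exponent of $d$ must grow linearly with $p_1$.

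Section 2 prepares a decomposition of Markov trees. Section 3 gives the axioms, the scheme and the main theorem. Section 4 treats probabilities and the lower bounds, and section 5 treats belief functions.

## 2. Some Facts about Markov Trees

The material in this section is standard. Trees of degree three were used for propagation by Shenoy [1997], and Proposition 2.1 is a form of tree balancing; compare Bodlaender and Hagerup [1998].

**Markov Trees.** A *Markov tree* is a tree in which each vertex $i$ has a finite set of variables $h_i$ as its *label*, and the vertices whose labels contain any given variable are connected. Labels may repeat, and neighbors may have disjoint labels. Every hypertree is the set of labels of such a tree.

We assume that no vertex has more than three neighbors. To arrange this, replace each vertex of larger degree by a path of copies, one for each neighbor. The number of vertices at most triples.

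**Clusters and Hierarchies.** A *cluster* is a non-empty connected set $v$ of vertices. Its size is $n_v$, and its *boundary edges* are the edges with exactly one end in $v$. Cutting an edge inside a cluster divides it into two clusters, its *parts*. A *hierarchy* is the family of clusters obtained by starting with the whole tree and dividing until only single vertices remain.

*Proposition 2.1.* A Markov tree with $n$ vertices has a hierarchy, computable in $O(n^2)$ steps, in which each cluster has at most four boundary edges and, for every $\alpha>1$,

$$\sum_v (n_v/n)^\alpha\le B_\alpha:=\frac{2}{1-(3/4)^{\alpha-1}}. \tag{2.1}$$

*Proof.* Consider a cluster with $m\ge2$ vertices. If it has at most three boundary edges, choose a vertex whose removal leaves components of size at most $m/2$. The largest component has at least $\max\{1,(m-1)/3\}\ge m/4$ vertices. Cut the edge leading to it. Each part has at most $3m/4$ vertices and at most four boundary edges.

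If the cluster has four boundary edges, the smallest subtree containing those edges has four leaves. It therefore has two vertices of degree three, both in the cluster. Cut an edge between them. Each part then has three boundary edges.

Thus a cluster at depth $\ell$ has $n_v/n\le(3/4)^{\lfloor \ell/2\rfloor}$. The clusters at that depth are disjoint, so they contribute at most $(3/4)^{(\alpha-1)\lfloor \ell/2\rfloor}$ to the sum. This gives (2.1). Each of the $n-1$ cuts can be found in linear time. ∎

## 3. An Axiomatic Framework for Approximate Local Computation

We first describe the objects to be propagated and prove an inequality that holds at every level. We then use this inequality to build a recursive sampling scheme.

### 3.1. The Axiomatic Framework

**Variables.** Each variable has a finite frame with at least two values, and a *level* in $\{0,1,\dots,k\}$. Variables of level 0 are *inner*, and the others are *outer*. We write $\mathcal W_h$ for the set of configurations of a set $h$ of variables. The empty set has one configuration. Each level $j\ge1$ has an exponent $p_j\in[1,\infty)$.

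**Valuations.** For each set $g$ of inner variables there is a set of *valuations on* $g$. If $F$ is on $g$ and $G$ is on $h$, their combination $F\otimes G$ is on $g\cup h$. For $s\subseteq g$, the marginal $F^{\downarrow s}$ is on $s$. We require the axioms of Shenoy and Shafer [1988].

**Axiom A0** (*Identity*): $F^{\downarrow g}=F$.

**Axiom A1** (*Consonance, for inner variables*): $(F^{\downarrow s})^{\downarrow t}=F^{\downarrow t}$ whenever $t\subseteq s\subseteq g$.

**Axiom A2** (*Commutativity and associativity*): The operation $\otimes$ is commutative and associative.

**Axiom A3** (*Distributivity*): $(F\otimes G)^{\downarrow g}=F\otimes G^{\downarrow g\cap h}$.

**Magnitudes and Observations.** Each valuation $F$ on the empty set has a *magnitude* $|F|\in[0,\infty)$. For other valuations we put $|F|=|F^{\downarrow\emptyset}|$. Each value of an inner variable has an associated valuation on that variable, called its *observation*. For a configuration $x$ of inner variables, $\delta_x$ is the combination of the observations of its coordinates.

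Following Schneuwly, Pouly and Kohlas [2004], we adjoin a formal identity for $\otimes$ on the empty set. We give it magnitude 1, and it serves as $\delta_x$ when $x$ is empty. Our one additional axiom is the following.

**Axiom A4** (*Union bound*): If $F$ is on $g$ and $G$ is on $h$, then, with $x$ ranging over $\mathcal W_{g\cap h}$,

$$\max_x |F\otimes\delta_x|\,|G\otimes\delta_x|\;\le\;|F\otimes G|\;\le\;\sum_x |F\otimes\delta_x|\,|G\otimes\delta_x|.$$

In particular, magnitudes multiply when $g$ and $h$ are disjoint.

**Tables.** A *table* on a set $h$ of variables assigns to each configuration of the outer variables of $h$ a valuation on the inner variables of $h$. Tables are combined pointwise.

The *value* $\|F\|$ of a table is obtained as follows. Take the magnitude of each entry. In the resulting numerical function, eliminate all variables of level 1 by $f\mapsto(\sum f^{p_1})^{1/p_1}$, then all variables of level 2 by $f\mapsto(\sum f^{p_2})^{1/p_2}$, and so on. We call this sequence of eliminations the *nested power sum*.

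If $x$ is a configuration of some of the variables of $F$, then $F[x]$ is the table obtained by fixing the outer coordinates of $x$ and combining every entry with the observations of its inner coordinates. The fixed outer variables leave the domain.

**Models.** A *model* is a Markov tree with a table $A_i$, its *factor*, on a subset of each label $h_i$. A factor may be the identity. The value of the model is $\|A\|$, where $A=\bigotimes_iA_i$. Throughout, $d\ge2$ is an upper bound on every $|\mathcal W_{h_i}|$.

The *marginal* of $A$ at a configuration $x$ is $\|A[x]\|$. This is the value of another model on the same tree: fix the outer coordinates in all factors, and put each observation into one factor containing its variable. So it is enough to study values of models.

A *local step* is a combination, marginalization or magnitude evaluation of valuations within one label. We also count as steps the arithmetic operations on real numbers (including powers), random draws and elementary bookkeeping operations.

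*Proposition 3.1* (Shenoy and Shafer [1988]). The value of a model with $n$ vertices and no outer variables can be found exactly by $O(n)$ local operations on valuations.

*Proof.* Let $F$, on $g$, be the factor at a leaf, and let $G$, on $g'$, be the combination of the other factors. Let $s$ be the intersection of $g$ with the neighbor's label. Then $g\cap g'\subseteq s$. By A1–A3, both $(F\otimes G)^{\downarrow g'}$ and $(F^{\downarrow s}\otimes G)^{\downarrow g'}$ equal $G\otimes F^{\downarrow g\cap g'}$. Hence $|F\otimes G|=|F^{\downarrow s}\otimes G|$ by A1. Combine $F^{\downarrow s}$ into the neighbor's factor, delete the leaf, and repeat. ∎

This argument fails for tables, because an outer variable at a leaf cannot be eliminated before the lower-level variables elsewhere in the tree. Axiom A4, however, passes to tables with no loss.

*Proposition 3.2.* If $F$ and $G$ are tables on $g$ and $h$, then, with $x$ ranging over $\mathcal W_{g\cap h}$,

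$$\max_x\|F[x]\|\,\|G[x]\|\;\le\;\|F\otimes G\|\;\le\;\sum_x\|F[x]\|\,\|G[x]\|. \tag{3.1}$$

*Proof.* Let $y$ range over configurations of the outer variables of $g\cup h$, and put $\varphi(y)=|F(y)\otimes G(y)|$. Write $x_0$ for the inner part of $x$, and put

$$\varphi_x(y)=\mathbf 1[y\text{ agrees with }x]\;|F(y)\otimes\delta_{x_0}|\;|G(y)\otimes\delta_{x_0}|.$$

Axiom A4 gives $\max_x\varphi_x\le\varphi\le\sum_x\varphi_x$. The nested power sum is monotone, and it is subadditive by Minkowski's inequality at each level. It is also multiplicative on functions of disjoint sets of variables, as one sees one level at a time.

Now $\varphi_x$ is a product of three such functions: the indicator of one configuration of the shared outer variables, the magnitudes of the entries of $F[x]$, and those of $G[x]$. Its nested power sum is therefore $\|F[x]\|\,\|G[x]\|$. ∎

**Copies.** We will need $m$ disjoint copies of a model. Formally, a valuation on copied variables is an $m$-tuple of valuations, with componentwise operations and with the product of the magnitudes as its magnitude. Factors and observations belonging to one copy have the identity in the other places. Axioms A0–A4 follow componentwise.

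Join the $m$ trees in a chain by edges between leaves (or isolated vertices). The result is a model with the same $d$ and with value $\|A\|^m$. When applying Proposition 3.1 to any part of it, we treat the copies separately and multiply their magnitudes. Thus only operations on the original valuations are ever performed.

*Theorem 3.3.* For each $\gamma>2$ there is a constant $c$ with the following property. Assume A0–A4 and $p_1,\dots,p_k\in[1,\infty)$. Given a model with $n$ vertices and $0<\varepsilon\le1$, a randomized scheme returns, with probability at least 3/4, a number between $(1-\varepsilon)\|A\|$ and $(1+\varepsilon)\|A\|$. It always uses at most

$$d^{\,c(1+p_1+\cdots+p_k)}\,(n/\varepsilon)^\gamma$$

local steps.

### 3.2. The Propagation Scheme

Call an estimate of $a\ge0$ *accurate* if it lies in $[a/2,2a]$. We construct procedures $\mathsf E_0,\mathsf E_1,\dots$ such that $\mathsf E_j$ is accurate with probability at least 3/4 on every model whose factors have no variables above level $j$. The procedure $\mathsf E_0$ is exact propagation.

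The procedure $\mathsf E_j$ passes weighted lists of level-$j$ configurations up a hierarchy, using $\mathsf E_{j-1}$ to choose the sampling probabilities. Two features keep the exponent of $n$ from growing with $j$. First, long lists are kept only at small clusters, where calls to $\mathsf E_{j-1}$ are cheap. Second, the procedure works on two copies of its input and takes a square root at the end, so that errors do not accumulate from level to level.

**Notation.** Fix $j\ge1$ and write $p=p_j$. Replace the input by two disjoint copies of itself. Let $A$ and $n$ now refer to the doubled model, and choose a hierarchy by Proposition 2.1.

For a cluster $v$, let $A_v$ be the combination of its factors. Let $\partial v$ be the set of variables that occur both in $A_v$ and in a factor outside $v$. Each lies in the labels at both ends of some boundary edge, so $|\mathcal W_{\partial v}|\le d^4$. Let $Y_v$ be the set of level-$j$ variables of $A_v$ that are not in $\partial v$. For $y\in\mathcal W_{Y_v}$ and $x\in\mathcal W_{\partial v}$, put

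$$a_v(y,x)=\|A_v[y,x]\|.$$

This is the value of a model with $n_v$ vertices whose factors have no variables above level $j-1$. Finally, put

$$\alpha=\gamma/2,\qquad S=(4d^4)^p,\qquad N_v=\left\lceil 80B_\alpha S^2d\,(n/n_v)^\alpha\right\rceil,$$

and let $R_v$ be the least odd integer that is at least $8\ln\big(8B_\alpha d^4N_v(n/n_v)^\alpha\big)$.

**Messages.** The message of a cluster $v$ is a list of *items* $(y_i,w_i)$, with $y_i\in\mathcal W_{Y_v}$ and $w_i>0$, together with a probability distribution $\pi_v$ on the items. Three rules produce the messages. Every draw and every recursive call uses fresh randomness.

**Rule 1**: If $v$ is a single vertex, list every configuration of $Y_v$ with weight 1.

**Rule 2**: Suppose the parts $u$ and $u'$ of $v$ have their messages. Let $J=Y_v-(Y_u\cup Y_{u'})$. Draw $N_v$ independent triples $(i,i',z)$, with $z\in\mathcal W_J$, from the distribution

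$$q(i,i',z)=\pi_u(i)\,\pi_{u'}(i')/|\mathcal W_J|.$$

For each triple, list the configuration $(y_i,y_{i'},z)$ with weight $w_iw_{i'}/\big(N_v\,q(i,i',z)\big)$.

**Rule 3**: Suppose $v$ has its list. For each item $i$ and each $x\in\mathcal W_{\partial v}$, compute a *score* $\hat a(i,x)$, the median of $R_v$ estimates of $a_v(y_i,x)$ by $\mathsf E_{j-1}$. Put

$$\hat C(x)=\sum_i w_i\,\hat a(i,x)^p.$$

Let $\pi_v(i)$ be the average of $w_i\hat a(i,x)^p/\hat C(x)$ over those $x$ with $\hat C(x)>0$. If there is no such $x$, let $\pi_v$ be uniform. When $v$ is the whole tree, there is only the empty configuration $x$, and we output $\hat C(x)^{1/(2p)}$.

The variables of $J$ occur in both parts of $v$. They therefore lie in the labels at the ends of the cut edge, and $|\mathcal W_J|\le d$. Every list, including one made by Rule 1, has at most $N_v$ items.

The next proposition says that $\pi_v$ is a good sampling distribution whatever happens outside $v$.

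*Proposition 3.4.* Suppose $v$ is not the whole tree and all its scores are accurate. For every item $i$ and every configuration $y'$ of the level-$j$ variables outside $Y_v$,

$$w_i\,\|A[y_i,y']\|^p\le S\,\pi_v(i)\sum_l w_l\,\|A[y_l,y']\|^p. \tag{3.2}$$

*Proof.* Apply (3.1) to the factors inside and outside $v$, with all level-$j$ variables fixed. We obtain numbers $b(x)\ge0$, depending on $y'$ but not on $i$, such that

$$\max_x a_v(y_i,x)\,b(x)\le\|A[y_i,y']\|\le\sum_x a_v(y_i,x)\,b(x).$$

Here $x$ ranges over $\mathcal W_{\partial v}$, and $b(x)=0$ when $x$ disagrees with $y'$.

Let $T$ be the sum on the right of (3.2), and put $C(x)=\sum_lw_la_v(y_l,x)^p$. The lower bound gives $T\ge C(x)b(x)^p$ for every $x$. The upper bound and Hölder's inequality then give

$$w_i\|A[y_i,y']\|^p\le d^{4(p-1)}\sum_xw_ia_v(y_i,x)^pb(x)^p\le d^{4(p-1)}\,T\sum_{x:\,C(x)>0}\frac{w_ia_v(y_i,x)^p}{C(x)}.$$

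Since the scores are accurate, $C$ and $\hat C$ vanish at the same configurations, and each fraction is at most $4^pw_i\hat a(i,x)^p/\hat C(x)$. The last sum is thus at most $4^pd^4\pi_v(i)$. ∎

*Proposition 3.5.* For every $j$, the procedure $\mathsf E_j$ is accurate with probability at least 3/4.

*Proof.* The case $j=0$ is Proposition 3.1. Assume the claim for $j-1$. By Hoeffding's inequality, each score is inaccurate with probability at most $e^{-R_v/8}$, conditionally on everything computed before it. By (2.1), the probability that any score is inaccurate is at most

$$\sum_vd^4N_ve^{-R_v/8}\le\frac1{8B_\alpha}\sum_v(n_v/n)^\alpha\le\frac18.$$

Consider a corrected run, in which each inaccurate score is replaced by the true value as soon as it is computed. It coincides with the actual run with probability at least 7/8, and it always satisfies (3.2). We analyze the corrected run.

Begin with the messages of all single vertices, and apply Rules 2 and 3 to one cluster at a time. At each stage, the maximal clusters that have messages partition the tree. Choose one item from each of their lists, and choose values for the level-$j$ variables that belong to none of their sets $Y_v$. These choices determine a configuration $y$ of all level-$j$ variables. Let $Z$ be the sum, over all choices, of $\|A[y]\|^p$ times the product of the chosen weights. Initially,

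$$Z=Z_0:=\sum_y\|A[y]\|^p=\|A\|^p.$$

Condition on the past just before Rule 2 is applied to $v$. Let $t(i,i',z)$ be the part of $Z$ in which items $i,i'$ and the configuration $z$ of $J$ are chosen. Apply (3.2) to $u$ and then to $u'$, summing over the other choices with their weights. This gives

$$t(i,i',z)\le S^2\pi_u(i)\pi_{u'}(i')\sum_{l,l'}t(l,l',z)\le S^2d\;q(i,i',z)\,Z.$$

In particular, $t$ vanishes wherever $q$ does. The new sum $Z'$ is the average of $t/q$ over the $N_v$ sampled triples. Each term has mean $Z$ and lies in $[0,S^2dZ]$. Consequently

$$\mathrm E[Z'\mid\text{past}]=Z,\qquad \mathrm E[Z'^2\mid\text{past}]\le(1+S^2d/N_v)\,Z^2.$$

Rule 3 does not change $Z$. By (2.1), $\sum_vS^2d/N_v\le1/80$. The final sum $Z_*$ therefore has mean $Z_0$ and variance at most $(e^{1/80}-1)Z_0^2$. Chebyshev's inequality shows that $|Z_*-Z_0|\le Z_0/3$, except with probability at most $9(e^{1/80}-1)<1/8$. If $Z_0=0$, then $Z_*=0$ always.

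With probability at least 3/4, the two runs coincide and $Z_*$ is within a factor $3/2$ of $\|A\|^p$. At the whole tree, $Z_*=\sum_iw_i\|A[y_i]\|^p$, so $\hat C$ is within a factor $2^p$ of $Z_*$. The output is then within a factor

$$2^{1/2}(3/2)^{1/(2p)}\le\sqrt3<2$$

of $\|A\|^{1/2}$, which is the value of the input before doubling. ∎

*Proof of Theorem 3.3.* We show that $\mathsf E_j$ uses at most $K_jm^\gamma$ steps on a model with $m$ vertices, where

$$K_j=d^{\,c_0(1+p_1+\cdots+p_j)}.$$

The constant $c_0$ and all implied constants depend only on $\gamma$. For $j=0$ this follows from Proposition 3.1.

For $j\ge1$, put $n=2m$. The recursive calls cost at most

$$\sum_vd^4N_vR_vK_{j-1}n_v^\gamma. \tag{3.3}$$

Preparing a model for one call takes $O(d^2n_v)$ steps. That work, the sampling and the construction of the hierarchy together cost at most a constant multiple of (3.3), provided $c_0\ge2$. Since $\gamma=2\alpha$,

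$$N_vn_v^\gamma=O\big(S^2d\,n^\gamma(n_v/n)^\alpha\big),\qquad R_v=O\big(\ln(Sd)+\ln(n/n_v)\big).$$

Using (2.1) with an exponent strictly between 1 and $\alpha$, we have

$$\sum_v(n_v/n)^\alpha\big(1+\ln(n/n_v)\big)=O(1).$$

The total cost is thus $O\big(S^2d^5\ln(Sd)\big)K_{j-1}m^\gamma$. Because $d\ge2$, $p_j\ge1$ and $S\le d^{6p_j}$, the first factor is at most $d^{c_0p_j}$ for a suitable $c_0$. This completes the induction.

Finally, run $\mathsf E_k$ on $\lceil1/\varepsilon\rceil$ copies of the given model and take the corresponding root. By Proposition 3.5, with probability at least 3/4 the result is within a factor $2^\varepsilon\le1+\varepsilon$ of the given model's value. Copying multiplies the number of vertices by at most $2/\varepsilon$, which gives the stated cost. ∎

Several ingredients of this scheme are borrowed. Sampling by a bound such as (3.2) is the sensitivity sampling of Langberg and Schulman [2010]. Merging weighted samples up a tree is the method of Lindsten et al. [2017]. Giving more samples to cheaper subproblems is the principle of multilevel Monte Carlo (Giles [2008]), which Syed and Wang [2023] apply to repeatedly nested expectations when a simulator is given. Taking powers to sharpen an estimate is an old device of approximate counting; see Stockmeyer [1983]. Our contribution is the recursion that joins them under A4, in which each further level multiplies the cost by a factor independent of $n$ and $\varepsilon$.

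## 4. Probability Propagation

In this section the valuations are potentials. We apply the theorem to them and then examine which of its restrictions are needed.

**Potentials.** A *potential* on $h$ is a non-negative function on $\mathcal W_h$. We allow the zero function. Combination is multiplication, and observations are indicators of single values. Inner variables are eliminated by a power sum with exponent $p_0$, where $p_0=\infty$ means maximization. A potential on the empty set is a number, which is its own magnitude.

Axioms A0–A3 are immediate. Moreover, $|F\otimes G|$ is the power sum, with exponent $p_0$, of the products in A4. If $p_0\ge1$, it lies between their maximum and their sum, so A4 holds.

**Marginalization.** A table is now just a potential on inner and outer variables. Its marginal $A^{\downarrow h}(x)=\|A[x]\|$ eliminates the variables outside $h$ in the order of their levels. This operation satisfies A0 and, by homogeneity, A3.

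It need not satisfy A1. Let $X$ and $Y$ be binary variables of levels 0 and 1, with $p_0=\infty$ and $p_1=1$. If $A$ is the indicator of $X=Y$, then $A^{\downarrow\emptyset}=2$, while $(A^{\downarrow\{X\}})^{\downarrow\emptyset}=1$.

*Proposition 4.1.* Fix $\gamma>2$. Suppose $A$ is a product of potentials on the labels of a Markov tree with $n$ vertices. Let $k\ge1$, $p_0\in(0,\infty]$ and $p_1,\dots,p_k\in(0,\infty)$, and put

$$P=\frac{p_1+\cdots+p_k}{\min\{p_0,\dots,p_k\}}.$$

If the exponents are bounded below by a fixed positive constant, then each number $A^{\downarrow h}(x)$ can be estimated to relative error $\varepsilon$, with probability at least 3/4, in $d^{O(P)}(n/\varepsilon)^\gamma$ steps.

*Proof.* Let $r$ be the least exponent. Raising each factor to the power $r$ and dividing each exponent by $r$ raises the value to the power $r$. All exponents are now at least 1. Apply Theorem 3.3 with error $\min\{1,r\}\varepsilon/2$, and take the $r$-th root. ∎

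By taking medians, we obtain the marginals on all labels simultaneously at an extra factor of $O(nd\log(nd))$ in cost.

For example, divide the variables of a factorized distribution into any three sets $X$, $Y$ and $U$. Arimoto's conditional Rényi entropy of $X$ given $Y$, of order $\lambda>0$ with $\lambda\ne1$, is

$$\frac{\lambda}{1-\lambda}\log\sum_y\Big(\sum_x\Big(\sum_u\Pr(x,y,u)\Big)^{\lambda}\Big)^{1/\lambda}.$$

The exponents are $(1,\lambda,1)$. For fixed $\lambda$, this entropy can therefore be estimated to additive error $\varepsilon$ in $d^{O(1)}(n/\varepsilon)^\gamma$ steps, however the three sets are interleaved in the tree.

**Finite Precision.** Suppose the potentials are rational and the finite exponents are rationals in a fixed compact subinterval of $(0,\infty)$. Replace each $\pi_v$ by a distribution that is at least $\pi_v/2$ and whose probabilities are multiples of $2^{-b}$, where $2^b$ is between four and eight times the length of the list. Compute the weights from these probabilities, and double $S$. The draws and weights are then exact.

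The other operations are sums, products, quotients, maxima, medians and powers of non-negative numbers, which can be carried out with small relative error. The gap between $\sqrt3$ and 2 in Proposition 3.5 absorbs the rounding at each level. The number of bit operations is $d^{O(P)}$ times a polynomial in the input length and $1/\varepsilon$.

**Lower Bounds.** We use the *randomized gap exponential time hypothesis* (see Dinur [2016] and Manurangsi and Raghavendra [2017]). It concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $\beta,\kappa\in(0,1)$, no randomized algorithm with time $O(2^{\kappa n})$ and error probability at most 1/3 distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses.

Parts (i) and (ii) below are known in substance; see Orponen [1990] and Park and Darwiche [2004].

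*Proposition 4.2.* The following hold already when the Markov tree is a path, $k=1$, and the potentials take only the values 0 and 1, with the frames part of the input.

(i) For $(p_0,p_1)=(\infty,1)$, computing the value exactly is #P-hard.

(ii) For $(p_0,p_1)=(1,\infty)$, there is no randomized approximation scheme polynomial in $n$, $d$ and $1/\varepsilon$, unless NP = RP.

(iii) Under the hypothesis above, there is $c'>0$ such that, for every sufficiently large integer $p$, no algorithm with time $d^{c'p}n^{O(1)}$ is accurate with probability at least 3/4 for $(p_0,p_1)=(1,p)$.

*Proof.* Take Boolean outer variables $Y_1,\dots,Y_n$ and a list of $M$ tuples, each consisting of $L$ clauses. Introduce inner variables $X_0,\dots,X_n$. A value of $X_i$ specifies one tuple and marks some of its $L$ positions. The factor on $\{X_{i-1},Y_i,X_i\}$ checks that the tuple is unchanged and that the new marks are the old ones together with those of the clauses satisfied by the value of $Y_i$. The first factor also checks that $X_0$ has no marks, and the last checks that $X_n$ has all of them.

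For each assignment $y$, the number of inner configurations with product 1 is the number $\sigma(y)$ of tuples all of whose clauses $y$ satisfies. We may take $d=2(M2^L)^2$.

For (i), let the tuples be the terms of a 3-DNF formula, each literal counting as a clause. The value is the number of satisfying assignments. For (ii), let $L=1$ and list the clauses of a CNF formula. The value is $\max_y\sigma(y)$, and an estimate with relative error $1/(3M)$ decides satisfiability.

For (iii), put $L=\lceil2n/(\beta p)\rceil$ and $M=\lceil e^{\beta L}\rceil$. Fill the tuples with independent uniformly chosen clauses of the given formula. If the formula is satisfiable, the value $(\sum_y\sigma(y)^p)^{1/p}$ is at least $M\ge e^{2n/p}$.

If every assignment violates at least a fraction $\beta$ of the clauses, each $\sigma(y)$ is binomial with mean at most 2. Hence $\mathrm E\,2^{\sigma(y)}\le e^2$. By Markov's inequality and a union bound, $\sigma(y)<n+10$ for all $y$ with probability at least 0.99. The value is then at most $2^{n/p}(n+10)$. For fixed $p$ and large $n$, an accurate estimate separates the two cases.

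Finally, $d\le2^{8+10n/(\beta p)}$. If $p$ is large enough, the model can be built in time $O(2^{\kappa n})$. With $c'=\kappa\beta/20$, the supposed algorithm also runs within this time, which contradicts the hypothesis. ∎

Part (iii) shows that the linear dependence on $P$ in the exponent of $d$ cannot be improved in general. It uses one large exponent, and it says nothing about the best dependence on $k$ when the exponents are bounded.

Non-commuting eliminations have been studied by Jensen, Jensen and Dittmer [1994] and by Abo Khamis, Ngo and Rudra [2016], whose exact methods use trees compatible with the elimination order. On the path just constructed, eliminating the inner variables first produces a table on all $n$ outer variables. The generalized axioms of Kohlas [2017] allow more general domains but retain stepwise marginalization. Liu and Ihler [2011] use nested power sums to bound partition functions. For an outer maximum, which our theorem excludes, de Campos [2011] gives an approximation scheme when $d$ is bounded. The work closest to ours in method is that of Bhattacharyya, Cormode, Fu and Meel [2026], who compress weighted lists along a tree to approximate total variation distance. Their problem has one outer sum, but it involves subtraction and is not a special case of ours.

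## 5. Belief-function Propagation

Belief functions enter the framework in two ways. They can serve as the inner valuations, or their focal elements can be indexed by outer variables.

**Belief Functions as Valuations.** Represent a belief function by a random subset of its frame. Allow the subset to be empty, and postpone the normalization in Dempster's rule. Combination is then intersection of the cylinder extensions of independent random sets, and marginalization is projection. Axioms A0–A3 hold for each realization of the sets, and hence for their distributions.

Let the magnitude be the probability that the set is non-empty, and let each observation be a fixed singleton. The combination of two sets is non-empty exactly when some configuration $x$ of their shared variables belongs to both projections. For a given $x$, this event has probability $|F\otimes\delta_x|\,|G\otimes\delta_x|$. The probability of a union lies between the largest probability and the sum, so A4 holds.

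**Focal Elements as Outer Variables.** One exact operation on belief functions may involve $2^d-1$ focal elements. The second representation avoids that expense.

*Proposition 5.1.* Fix $\gamma>2$. Suppose each of the $n$ labels of a Markov tree has at most $d$ configurations and carries a belief function given by a list of at most $m$ focal elements and their masses. Suppose their Dempster combination Bel is defined. For a subset $E$ of the frame of a label, the plausibility $\mathrm{Pl}(E)=1-\mathrm{Bel}(E^c)$ can be estimated to relative error $\varepsilon$, with probability at least 3/4, in $(dm)^{O(1)}(n/\varepsilon)^\gamma$ arithmetic steps.

*Proof.* Add to label $i$ a new level-1 variable $Y_i$ that indexes the focal elements $F_{i,y}$, whose masses are $\mu_i(y)$. Omit $Y_i$ if there is only one focal element. Use the potentials

$$A_i(x,y)=\mu_i(y)\,\mathbf 1[x\in F_{i,y}],$$

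with $p_0=\infty$ and $p_1=1$. Then $\|A\|$ is the probability that the independent random sets have a common configuration. Similarly, $\|A\,\mathbf 1_E\|$ is the probability that they have one whose projection lies in $E$. The quotient is $\mathrm{Pl}(E)$. Estimate both numbers to relative error $\varepsilon/3$ by Proposition 4.1, using medians to make each failure probability at most 1/8. ∎

The cost does not depend on the amount of conflict. Applying the proposition to $E^c$ gives $\mathrm{Bel}(E)$ to additive error $\varepsilon$.

**Further Levels.** Suppose the masses depend locally on parameters $\theta$ with finite frames, which are included in the labels and whose prior distribution factorizes on the same tree. Put the parameters at level 2 with a fixed exponent $\lambda>0$, and include the $\lambda$-th roots of the prior factors. The value, raised to the power $\lambda$, is

$$\sum_\theta\Pr(\theta)\,\Pr(\text{no conflict}\mid\theta)^\lambda.$$

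Thus every fixed positive moment of Dempster's normalizing constant, whether integral or fractional, can be estimated at a cost of the same form.

Orponen [1990] proved that exact evaluation of Dempster's rule is #P-complete. Wilson [1991] gave a Monte Carlo method that is efficient when the conflict is bounded, and Moral and Wilson [1994] proposed Markov chain methods for high conflict. The problem in Proposition 5.1 is a weighted form of counting the trees accepted by an automaton, so its polynomial approximability should be credited to Arenas et al. [1]. Meel and de Colnet [2025, 2026] have since obtained a bound nearly quadratic in $n/\varepsilon$ for word automata, and an extension to decomposable circuits. Those results concern one sum outside one existential quantifier. Theorem 3.3 retains a nearly quadratic dependence on $n/\varepsilon$ through any number of further finite power sums, at a cost factor of $d^{O(p_j)}$ for each.

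### References

Abo Khamis, M., Ngo, H. Q. and Rudra, A. (2016), FAQ: Questions asked frequently, *Proceedings of PODS*, 13-28.

[1] Arenas, M., Croquevielle, L. A., Jayaram, R. and Riveros, C. (2021), When is approximate counting for conjunctive queries tractable?, *Proceedings of STOC*, 1015-1027.

Bhattacharyya, A., Cormode, G., Fu, Y. and Meel, K. S. (2026), Total variation distance estimation through domain reduction, arXiv:2609.18707.

Bodlaender, H. L. and Hagerup, T. (1998), Parallel algorithms with optimal speedup for bounded treewidth, *SIAM Journal on Computing*, **27**, 1725-1746.

de Campos, C. P. (2011), New complexity results for MAP in Bayesian networks, *Proceedings of IJCAI*.

Dinur, I. (2016), Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128.

Giles, M. B. (2008), Multilevel Monte Carlo path simulation, *Operations Research*, **56**, 607-617.

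Jensen, F., Jensen, F. V. and Dittmer, S. L. (1994), From influence diagrams to junction trees, *Proceedings of UAI*.

Kohlas, J. (2017), Algebras of information: A new and extended axiomatic foundation, arXiv:1701.02658.

Langberg, M. and Schulman, L. J. (2010), Universal ε-approximators for integrals, *Proceedings of SODA*.

Lindsten, F., Johansen, A. M., Naesseth, C. A., Kirkpatrick, B., Schön, T. B., Aston, J. A. D. and Bouchard-Côté, A. (2017), Divide-and-conquer with sequential Monte Carlo, *Journal of Computational and Graphical Statistics*, **26**, 445-458.

Liu, Q. and Ihler, A. (2011), Bounding the partition function using Hölder's inequality, *Proceedings of ICML*.

Manurangsi, P. and Raghavendra, P. (2017), A birthday repetition theorem and complexity of approximating dense CSPs, *Proceedings of ICALP*.

Meel, K. S. and de Colnet, A. (2025), Towards practical FPRAS for #NFA: Exploiting the power of dependence, arXiv:2506.23561.

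Meel, K. S. and de Colnet, A. (2026), #CFG and #DNNF admit FPRAS, *Proceedings of SODA*; arXiv:2406.18224.

Moral, S. and Wilson, N. (1994), Markov chain Monte-Carlo algorithms for the calculation of Dempster-Shafer belief, *Proceedings of AAAI*.

Orponen, P. (1990), Dempster's rule of combination is #P-complete, *Artificial Intelligence*, **44**, 245-253.

Park, J. D. and Darwiche, A. (2004), Complexity results and approximation strategies for MAP explanations, *Journal of Artificial Intelligence Research*, **21**, 101-133.

Schneuwly, C., Pouly, M. and Kohlas, J. (2004), Local computation in covering join trees, technical report, Department of Informatics, University of Fribourg.

Shenoy, P. P. (1997), Binary join trees for computing marginals in the Shenoy-Shafer architecture, *International Journal of Approximate Reasoning*, **17**, 239-263.

Shenoy, P. P. and Shafer, G. (1988), An axiomatic framework for Bayesian and belief-function propagation, *Proceedings of UAI*, 307-314; arXiv:1304.2374.

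Stockmeyer, L. (1983), The complexity of approximate counting, *Proceedings of STOC*, 118-126.

Syed, Y. and Wang, G. (2023), Optimal randomized multilevel Monte Carlo for repeatedly nested expectations, *Proceedings of ICML*.

Wilson, N. (1991), A Monte-Carlo algorithm for Dempster-Shafer belief, *Proceedings of UAI*.
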